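# No loss is good enough: the exact sample complexity of trained 1-Lipschitz classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classifiers constrained to be 1-Lipschitz can fit any boundary, and their generalization bounds do not depend on the size of the network. Béthune et al. argued that the decisive choice is then the loss and its temperature. We determine how much this choice can achieve on data of packing dimension $d\ge3$ with a Lipschitz regression function. First, we construct a distribution on which training memorizes label noise, for all monotone losses at once. Then we deduce that reaching excess error $\varepsilon$ takes order $\varepsilon^{-2d}$ samples. This holds even if the loss is non-convex or discontinuous, and even if an oracle selects it after seeing the sample. Finally, we show that the hinge loss attains this bound, whereas an explicit 1-Lipschitz classifier needs only $\varepsilon^{-(d+2)}$ samples. For large $d$, minimizing the training loss therefore nearly squares the worst-case sample complexity, and no choice of monotone loss repairs this.

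## 1 Introduction

Béthune et al. [1] showed that a Lipschitz constraint does not limit the decision boundaries of a classifier. They also gave two statistical guarantees. The minimal training loss converges to the minimal test loss (their Proposition 4). With margin $m$, the VC dimension is a packing number of the input space, whatever the architecture (their Proposition 6). They concluded that very large 1-Lipschitz networks can be trained safely if the parameters of the loss are well chosen. Their Appendix J leaves the speed of convergence open and expects it to depend on those parameters.

One may hope that a well-tuned loss gives the optimal speed. The temperature resembles the bandwidth of a kernel rule, and a tuned kernel rule is optimal. We show that this hope fails, and we find the best worst-case rate that any monotone loss can give.

**First, in Section 3,** we build a distribution on which fitting the label noise uses up the Lipschitz constraint and leaves no room for the signal. A single event of high probability covers every monotone loss and every near-minimizer.

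**Then, in Section 4,** we obtain an excess error of order at least $p^{-1/(2d)}$ from $p$ samples. Nearly the same bound holds when the Bayes classifier is a half-space. Moreover, one fixed classifier dominates the whole accuracy-robustness curve traced by the temperature.

**Finally, in Section 5,** we show that the bound is tight, and that the hypothesis class contains an estimator with the faster rate $p^{-1/(d+2)}$.

As is usual for minimax lower bounds, the hard distribution depends on $p$. It lies within distance $p^{-1/d}$ of a $d$-dimensional subspace of $\mathbb R^n$, with $n=O(\log p)$. We do not settle the case of fixed $n$.

## 2 Notations and setting

We observe an i.i.d. sample $(x_j,y_j)_{1\le j\le p}$ from a law $\mathbb P_{XY}$ on $\mathbb R^n\times\{-1,+1\}$. Let $\mathcal X$ be the support of $X$, and let $r(x)=\mathbb E[Y\mid X=x]$. The set of 1-Lipschitz functions $\mathbb R^n\to\mathbb R$ for the Euclidean norm is denoted $\mathrm{Lip}_1$. Any 1-Lipschitz function on a subset of $\mathbb R^n$ extends to an element of $\mathrm{Lip}_1$.

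With $\operatorname{sign}(0)=+1$, the error of $\operatorname{sign}\circ f$ minus the Bayes error is
$$\mathrm{Exc}(f)=\mathbb E\big[|r(X)|\,\mathbf 1\{\operatorname{sign}f(X)\ne\operatorname{sign}r(X)\}\big]\le \mathbb E|f(X)-r(X)|.$$
Throughout, $d\ge3$ is an integer, and all unspecified constants depend only on $d$.

**Definition 1 (Tasks of dimension $d$).** The class $\mathcal P_d$ consists of the laws, in any ambient dimension $n$, such that:

- $r$ is 1-Lipschitz on $\mathcal X$;
- for each $m\in(0,1]$, every subset of $\mathcal X$ with pairwise distances at least $2m$ has at most $m^{-d}$ points.

The second condition says exactly that the margin class $\mathcal C^m(\mathcal X)$ of [1, Proposition 6] has VC dimension at most $m^{-d}$.

**Definition 2 (Monotone loss).** A monotone loss is a pair of functions $\ell_+,\ell_-:\mathbb R\to\mathbb R$, with $\ell_+$ non-increasing and $\ell_-$ non-decreasing. We write
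$$\mathcal L(f)=\sum_{j=1}^p\ell_{y_j}(f(x_j)),\qquad \mathcal L^*=\inf_{f\in\mathrm{Lip}_1}\mathcal L(f).$$
The loss is *informative* on the sample if $-\infty<\mathcal L^*<\mathcal L(0)$. When $\mathcal L^*$ is finite, $f\in \mathrm{Lip}_1$ is an *$\eta$-minimizer* if
$$\mathcal L(f)-\mathcal L^*\le\eta\,(\mathcal L(0)-\mathcal L^*).$$

If a loss is not informative, then either it has no minimizer or the zero function is one.

**Losses.** All the classification losses of [1] are monotone:

- binary cross-entropy (BCE), $\log(1+e^{-\tau yt})$, at any temperature $\tau>0$;
- the hinge loss $(m-yt)_+$;
- the Wasserstein loss $-yt$;
- the HKR loss [4], a positive combination of the last two.

So are the ramp loss, the certified error $\mathbf 1\{yt\le m\}$, and any version of these with class weights. Replacing the Lipschitz bound 1 by another positive constant amounts to rescaling the argument of the loss.

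**Remark (Networks).** The networks called LipNet1 in [1] are dense in $\mathrm{Lip}_1$ on compact sets [2], and so are GroupSort networks with spectral norm constraints [3]. For continuous losses, $\mathcal L^*$ is therefore also the infimum over these networks. Our results apply to any of them that is large enough, and trained well enough, to be an $\eta$-minimizer.

## 3 Trained 1-Lipschitz classifiers memorize label noise

### 3.1 A grid of simplices

We place a small regular simplex at each vertex of a grid.

**Definition 3 (Grid of simplices).** Take integers $M\ge1$ and $2\le T\le L_1\le L$ such that $T$ divides $L_1$ and $\log L\le L_1$. Take $h>0$ and a $T$-periodic function $\rho:\mathbb Z\to[-\delta,\delta]$ whose sum over a period is zero. Let $Z=\{1,\dots,L_1\}\times\{1,\dots,L\}^{d-1}$. The input $X$ is uniform on the *atoms*
$$x_{z,i}=h\,(z,\ e_i/\sqrt2)\in\mathbb R^{d+M},\qquad z\in Z,\quad 1\le i\le M,$$
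and $r(x_{z,i})=\rho(z_1)$. The atoms with a given $z$ form the *cell* $z$.

The distances between atoms are given by
$$\|x_{z,i}-x_{z',i'}\|^2=h^2\big(\|z-z'\|^2+\mathbf 1\{i\ne i'\}\big).\tag{1}$$
An atom is a *positive single* if it occurs exactly once in the sample, with label $+1$. *Negative singles* are defined likewise. We fix
$$\kappa=\frac1{500},\qquad \gamma=\frac{\kappa^2}{12d},\qquad\theta=\frac\gamma{24}.$$

**Proposition 1. Every monotone loss memorizes.** *There is a constant $C_0$ with the following property. Suppose that*
$$T\delta\le\theta,\qquad M\ge C_0\log p,\qquad M|Z|\le p\le2M|Z|.\tag{2}$$
*Then, with probability at least $1-1/p$, the following hold simultaneously for all informative monotone losses.*

1. *Every $(\theta/T)$-minimizer satisfies $\mathrm{Exc}(f)\ge\frac\kappa8\,\mathbb E|r(X)|$.*
2. *Every exact minimizer is positive at all positive singles, or negative at all negative singles.*
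3. *If $\ell_-$ is strictly increasing, every exact minimizer maps $\mathcal X$ into an interval of length $h$.*

A constant classifier has excess error $\frac12\mathbb E|r(X)|$. Training thus gains at most a constant factor over ignoring the data.

### 3.2 Understanding why the loss does not matter

By (1), the values of $f\in\mathrm{Lip}_1$ on a cell lie in a window of length $h$. Training pushes positive singles to the top of the window and negative singles to the bottom.

Suppose the window of a neighboring cell is higher. Order $M$ negative singles of the lower cell are at distance exactly $h$ from a positive single of the upper cell. The two points of such a pair cannot both keep their preferred values. Shifting a window therefore costs about $M$ times the variation of the loss across the shift.

The signal rewards the shift by at most about $MT\delta$ times the same variation. The loss enters the cost and the reward through the same factor, so the comparison reduces to the condition $T\delta\le\theta$. For non-convex losses the cost may instead be paid by a badly placed window, and Lemma 4 accounts for both possibilities. The assumption $d\ge3$ ensures that random imbalances between the labels cannot pay for a shift.

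## 4 No loss reaches the optimal rate

### 4.1 Lower bounds on the excess error

A 1-Lipschitz signal with a period of $T$ cells can have amplitude of order $Th$. Condition (2) then allows an amplitude of order $\sqrt h$.

**Theorem 1. Lower bound for all losses.** *There are $c,C>0$ such that, for all large $p$ and all $n\ge C\log p$, some law in $\mathcal P_d$ on $\mathbb R^n\times\{\pm1\}$ has the following property. With probability at least $1-1/p$, for every informative monotone loss and every $\eta\le c\,p^{-1/(2d)}$, every $\eta$-minimizer satisfies*
$$\mathrm{Exc}(f)\ge c\,p^{-1/(2d)}.$$

The loss and the minimizer may depend on both the sample and the law. The bound thus covers a temperature chosen on a validation set, or adapted during training as in [5], provided training ends near a minimizer of the final loss.

It also covers a non-decreasing penalty on the Lipschitz constant, as in soft-margin Lipschitz classifiers [6]. Indeed, a penalized minimizer is either constant or a constrained minimizer for its own Lipschitz constant.

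The difficulty does not come from a complicated boundary.

**Corollary 1. Half-spaces are almost as hard.** *Theorem 1 holds for a law with $r(x)=x_1-b$, where $x_1$ is the first coordinate and $b\in\mathbb R$, if $p^{-1/(2d)}$ is replaced by $p^{-1/(2d-1)}$ in both places.*

### 4.2 The accuracy-robustness curve is dominated

The two classes of our law have equal mass. The mean certifiable robustness of [1], summed over the classes, is then $\mathrm{MCR}(f)=2\,\mathbb E[Yf(X)]$. In [1], varying the temperature trades accuracy against this quantity.

**Corollary 2. No temperature is on the Pareto front.** *On the event of Theorem 1, let $f$ be an exact minimizer of BCE, HKR or the Wasserstein loss, with any parameters and positive class weights. The 1-Lipschitz function $r$ has zero excess error and positive MCR, while*
$$\mathrm{Exc}(f)\ge c\,p^{-1/(2d)}\qquad\text{and}\qquad\mathrm{MCR}(f)\le C\,p^{-1/(2d)}\,\mathrm{MCR}(r).$$

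The squared loss is not monotone, but it reduces to a monotone loss.

**Corollary 3. Tuning does not help least squares.** *On the same event, for every $K>0$, every least squares fit over the $K$-Lipschitz functions satisfies $\mathbb E(f(X)-r(X))^2\ge c^2p^{-1/d}$.*

## 5 The bound is tight, and the hypothesis class is not its cause

The two upper bounds below follow from standard arguments [8, 9]. We include them to identify the exact rates. Expectations are taken over the sample.

**Proposition 2. The hinge loss attains the lower bound.** *Take a law in $\mathcal P_d$ and the hinge loss with $m=p^{-1/(2d)}$. Then*
$$\mathbb E\sup\{\mathrm{Exc}(f): f\text{ is an }\eta\text{-minimizer}\}\le Cp^{-1/(2d)}+\eta.$$

**Proposition 3. An explicit 1-Lipschitz classifier is faster.** *Let $w=p^{-1/(d+2)}$ and*
$$\hat f(x)=\frac1p\sum_{j=1}^p y_j\,(w-\|x-x_j\|)_+.$$
*Then $\hat f\in\mathrm{Lip}_1$, and $\mathbb E\,\mathrm{Exc}(\hat f)\le Cp^{-1/(d+2)}$ for every law in $\mathcal P_d$.*

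The latter is the classical minimax rate for Lipschitz regression functions [10].

## 6 Related work

| Method over $\mathrm{Lip}_1$ | Samples for excess error $\varepsilon$ on $\mathcal P_d$ | Result |
|---|---|---|
| Any monotone loss, chosen by an oracle | $\Omega(\varepsilon^{-2d})$ | Theorem 1 |
| Hinge loss with margin of order $\varepsilon$ | $O(\varepsilon^{-2d})$ | Proposition 2 |
| Local averaging | $O(\varepsilon^{-(d+2)})$ | Proposition 3 |

**Lipschitz classifiers** have generalization bounds in terms of covering numbers [1, 6, 7]. Proposition 3 of [1] uses interleaved Dirac masses to show that the Wasserstein loss can classify poorly. That example concerns one loss at the population level, and a hinge loss with a small margin solves it. In our example, the label noise itself supplies the interleaving. Long and Servedio [16] defeat a large family of convex losses with label noise, but over linear classifiers.

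**Suboptimality of empirical risk minimization** goes back to Birgé and Massart [11]. It was established for convex regression in [12], and [13] attributes it to bias. The closest results are two recent papers on Lipschitz least squares [14, 15]. Both show suboptimality in higher dimensions for a fixed Lipschitz bound, and [15] finds the worst-case sup-norm rate $p^{-1/(2d)}$ for $d\ge3$.

Those results hold in fixed ambient dimension, which ours does not. On the other hand, they concern one loss and a prescribed constant, and a lower bound for regression does not imply one for classification. To our knowledge, Theorem 1 is the first sharp bound that holds simultaneously for all monotone losses and all Lipschitz constants.

**The proof** borrows three ideas. A signal that is the divergence of a small flow is erased by a total variation penalty, as in Meyer's analysis of denoising [17]. The competition between boundary cost and random bulk gain, with threshold $d>2$, is that of Imry and Ma [18]. Routing sampling fluctuations with the inverse Laplacian is familiar from random matching; see [19].

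## 7 Conclusions

Over all monotone losses, the best worst-case excess error of a trained 1-Lipschitz classifier on $\mathcal P_d$ has order $p^{-1/(2d)}$. The hinge loss already achieves it. Further work on the loss alone can therefore improve this worst-case guarantee by at most a constant factor.

## 8 Perspectives

Our construction takes $M$ of order $\log p$, so that every cell is typical. With fixed $n$, a positive fraction of the cells would be atypical, and we do not know whether the theorem survives. The proof also uses the exact equalities in (1), so it does not exclude gains from tuning when the inputs have a density.

Theorem 1 says nothing about networks that stay far from the minimal training loss. It shows that something other than the loss, such as limited size, early stopping or averaging of the inputs, is necessary to reach the optimal rate.

## References

1. L. Béthune, T. Boissin, M. Serrurier, F. Mamalet, C. Friedrich, A. González-Sanz. Pay attention to your loss: understanding misconceptions about 1-Lipschitz neural networks. NeurIPS, 2022. arXiv:2104.05097.
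2. C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
3. D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560.
4. M. Serrurier et al. Achieving robustness in classification using optimal transport with hinge regularization. CVPR, 2021.
5. A. Chiron, F. Mamalet, T. Massena, T. Deltort, M. Serrurier. LiST: Lipschitz scaling training for robust and calibrated neural networks. arXiv:2607.07745.
6. U. von Luxburg, O. Bousquet. Distance-based classification with Lipschitz functions. JMLR, 2004.
7. L.-A. Gottlieb, A. Kontorovich, R. Krauthgamer. Efficient classification for metric data. IEEE Trans. Inform. Theory, 2014.
8. R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist., 1969.
9. L. Györfi, M. Kohler, A. Krzyżak, H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, 2002.
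10. J.-Y. Audibert, A. Tsybakov. Fast learning rates for plug-in classifiers. Ann. Statist., 2007.
11. L. Birgé, P. Massart. Rates of convergence for minimum contrast estimators. Probab. Theory Related Fields, 1993.
12. G. Kur, F. Gao, A. Guntuboyina, B. Sen. Convex regression in multidimensions: suboptimality of least squares estimators. arXiv:2006.02044.
13. G. Kur, E. Putterman, A. Rakhlin. On the variance, admissibility, and stability of empirical risk minimization. arXiv:2305.18508.
14. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456.
15. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358.
16. P. Long, R. Servedio. Random classification noise defeats all convex potential boosters. Machine Learning, 2010.
17. Y. Meyer. *Oscillating Patterns in Image Processing and Nonlinear Evolution Equations.* AMS, 2001.
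18. Y. Imry, S.-k. Ma. Random-field instability of the ordered state of continuous symmetry. Phys. Rev. Lett., 1975.
19. S. Bobkov, M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. Ann. Appl. Probab., 2021.

## A Proofs of Section 3

We first describe an event that does not refer to any loss. The rest of the argument is deterministic.

### A.1 Typical samples

View $Z$ as a nearest-neighbor graph, with edges oriented toward increasing coordinates. For $u:Z\to\mathbb R$ and an edge $e=(z,z')$, write $\nabla u(e)=u(z')-u(z)$.

**Lemma 1 (Routing on the grid).** *There is a matrix $Q(e,z)$ such that, for all $g,u:Z\to\mathbb R$, with $\bar g$ the mean of $g$,*
$$\sum_z(g(z)-\bar g)\,u(z)=\sum_e(Qg)(e)\,\nabla u(e).$$
*Moreover, $\sum_zQ(e,z)^2\le D:=3d\,2^d$ for every edge $e$.*

*Proof.* Let $\Delta=\nabla^\top\nabla$ and $Q=\nabla\Delta^+$, where $\Delta^+$ is the pseudo-inverse. The identity follows from $\Delta\Delta^+g=g-\bar g$.

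Put $L_j=L$ for $j\ge2$. An orthonormal eigenbasis of $\Delta$ is given by
$$\psi_k(z)\propto\prod_j\cos\frac{\pi k_j(z_j-\frac12)}{L_j},\qquad\mu_k=\sum_j4\sin^2\frac{\pi k_j}{2L_j},\qquad0\le k_j<L_j.$$
The normalizing factor is at most $(2^d/|Z|)^{1/2}$. Hence $(\nabla\psi_k(e))^2\le2^d\mu_k/|Z|$, and
$$\sum_zQ(e,z)^2=\sum_{k\ne0}\frac{(\nabla\psi_k(e))^2}{\mu_k^2}\le\frac{2^d}{|Z|}\sum_{k\ne0}\frac1{\mu_k}.$$

Let $s=\max_{j\ge2}k_j$, so that $\mu_k\ge4(k_1^2/L_1^2+s^2/L^2)$. The terms with $s=0$ sum to at most $L_1^2$. For $s\ge1$, the number of choices of $(k_2,\dots,k_d)$ is at most $d(s+1)^{d-2}\le2dsL^{d-3}$, using $d\ge3$. Comparison with an integral gives
$$\sum_{k_1\ge0}\Big(\frac{k_1^2}{L_1^2}+\frac{s^2}{L^2}\Big)^{-1}\le\frac{L^2}{s^2}+\frac{2L_1L}s.$$
Since $\log L\le L_1\le L$, we obtain
$$\sum_{k\ne0}\frac1{\mu_k}\le L_1^2+\frac d2L^{d-1}(1+\log L+2L_1)\le3d|Z|.\qquad\square$$

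An atom has *type* $\sigma=(a,b)$ if it occurs $a$ times with label $+1$ and $b$ times with label $-1$. Put $|\sigma|=a+b$. Let $N_z(\sigma)$ be the number of atoms of type $\sigma$ in cell $z$, and let $\bar N(\sigma)$ be its average over $z$.

**Lemma 2 (Typical samples).** *Under (2), with $C_0$ large enough, the following hold with probability at least $1-1/p$.*

**(A)** *For every ordered pair $(z,z')$ of adjacent cells, there are at least $\kappa M$ indices $i$ such that $x_{z,i}$ is a negative single and $x_{z',i}$ is a positive single.*

**(B)** *There are numbers $J_\sigma(e)$ such that, for all $\sigma$ and all $u:Z\to\mathbb R$,*
$$\sum_z\big(N_z(\sigma)-\bar N(\sigma)\big)u(z)=\sum_eJ_\sigma(e)\nabla u(e),$$
*and $\sum_\sigma|\sigma|\,|J_\sigma(e)|\le\gamma M$ for every edge $e$.*

*Proof.* First let the sample size be Poisson with mean $p$, and put $\lambda=p/(M|Z|)\in[1,2]$. The types of the atoms are then independent. In cell $z$, the counts $a$ and $b$ are independent Poisson variables with means $\lambda(1\pm\rho(z_1))/2$. Call their joint law $\pi_{z_1}$.

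*Condition (A).* Since $\delta\le1/2$, each of the two single types has probability at least $\lambda e^{-\lambda}/4\ge e^{-2}/2$. An index $i$ therefore qualifies with probability at least $e^{-4}/4>2\kappa$. By Chernoff's bound, (A) fails for a given pair with probability at most $e^{-M/2000}$.

*Condition (B), contribution of the signal.* Let $\bar\pi$ be the average of $\pi_j$ over a period. On the edge leaving $z$ in the first coordinate direction, put
$$J'_\sigma(e)=-M\sum_{j=1}^{z_1}\big(\pi_j(\sigma)-\bar\pi(\sigma)\big).$$
Put $J'_\sigma=0$ on the other edges. Since $T$ divides $L_1$, summation by parts gives
$$M\sum_z(\pi_{z_1}(\sigma)-\bar\pi(\sigma))u(z)=\sum_eJ'_\sigma(e)\nabla u(e).$$

Under every $\pi_j$, the variable $|\sigma|$ is Poisson with mean $\lambda$. Given $|\sigma|=k$, the count $a$ is binomial with parameters $k$ and $(1+\rho(j))/2$. Two such binomial laws are at $\ell^1$ distance at most $2k\delta$. Thus
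$$\sum_\sigma|\sigma|\,|\pi_j(\sigma)-\bar\pi(\sigma)|\le2\delta(\lambda+\lambda^2)\le12\delta.$$
Complete periods cancel in the definition of $J'$, so $\sum_\sigma|\sigma||J'_\sigma(e)|\le12T\delta M\le\gamma M/2$.

*Condition (B), contribution of the noise.* Let $J''_\sigma=Qg_\sigma$, where $g_\sigma(z)=N_z(\sigma)-M\pi_{z_1}(\sigma)$. By Lemma 1, $J=J'+J''$ satisfies the identity in (B). It remains to show that
$$V_e:=\sum_\sigma|\sigma||J''_\sigma(e)|\le\gamma M/2.$$

The variables $g_\sigma(z)$ are centered and independent over $z$, with variance at most $M\pi_{z_1}(\sigma)\le M2^{a+b}/(a!\,b!)$. Therefore
$$\mathbb EV_e\le\sqrt{DM}\sum_{a,b\ge0}(a+b)\Big(\frac{2^{a+b}}{a!\,b!}\Big)^{1/2}.$$
The series converges, so $\mathbb EV_e\le\gamma M/4$ when $C_0$ is large.

Changing the type of one atom of cell $z$ from $\sigma$ to $\sigma'$ changes $V_e$ by at most $|Q(e,z)|(|\sigma|+|\sigma'|)$. Reveal the types one at a time. The martingale increment $\xi$ at an atom of cell $z$ satisfies $|\xi|\le|Q(e,z)|(|\sigma|+2)$, where the type $\sigma$ of that atom is independent of the past. For $0\le t\le D^{-1/2}$, the inequality $e^v\le1+v+v^2e^{|v|}$ gives
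$$\mathbb E[e^{t\xi}\mid\text{past}]\le1+t^2Q(e,z)^2\,\mathbb E\big[(|\sigma|+2)^2e^{|\sigma|+2}\big]\le\exp\big(C_1t^2Q(e,z)^2\big),$$
with $C_1$ an absolute constant. Each cell has $M$ atoms, so
$$\mathbb P(V_e-\mathbb EV_e>\gamma M/4)\le\exp\big(-t\gamma M/4+C_1t^2DM\big).$$
Taking $t=\min\{D^{-1/2},\gamma/(8C_1D)\}$ bounds this by $e^{-t\gamma M/8}$.

*Fixed sample size.* There are at most $dp$ edges. In the Poisson model, (A) or (B) therefore fails with probability at most $3dp\,e^{-c_1M}$, for a constant $c_1>0$. The Poisson sample size equals $p$ with probability at least $1/(3\sqrt p)$. Conditioning on this event gives failure probability at most $9dp^{3/2}e^{-c_1M}$, which is at most $1/p$ for large $C_0$. $\square$

### A.2 The cost of moving a window

Fix a sample satisfying (A) and (B), and a monotone loss with $\mathcal L^*>-\infty$. By (A), every cell has at least $\kappa M$ singles of each sign. Together with (2), this gives
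$$\bar N(1,0)\ge\kappa M,\qquad\bar N(0,1)\ge\kappa M,\qquad\sum_\sigma|\sigma|\bar N(\sigma)=\frac p{|Z|}\le2M.\tag{3}$$

For $u\in\mathbb R$ and $\sigma=(a,b)$, define
$$\Phi_\sigma(u)=\inf_{t\in[u,u+h]}\big(a\ell_+(t)+b\ell_-(t)\big),\qquad F(u)=\sum_\sigma\bar N(\sigma)\Phi_\sigma(u),\qquad F^*=\inf_uF(u).$$
The values $\Phi_\sigma(u)$ are finite, since monotone functions are bounded on compact intervals. Set
$$\alpha(u)=\Phi_{(1,0)}(u)=\ell_+(u+h),\qquad\beta(u)=\Phi_{(0,1)}(u)=\ell_-(u),\qquad U=\beta-\alpha.$$
The functions $-\alpha$, $\beta$ and $U$ are non-decreasing.

Distinct atoms are at distance at least $h$. Any assignment of values in one window $[u,u+h]$ is therefore 1-Lipschitz. It follows that
$$\mathcal L^*\le|Z|F^*,\tag{4}$$
and in particular $F^*$ is finite.

**Lemma 3 (Singles control all types).** *For $u\le u'$ and $\sigma=(a,b)$,*
$$-a\big(\alpha(u)-\alpha(u')\big)\le\Phi_\sigma(u')-\Phi_\sigma(u)\le b\big(\beta(u')-\beta(u)\big).$$
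*In particular, $|\Phi_\sigma(u')-\Phi_\sigma(u)|\le|\sigma|\,(U(u')-U(u))$.*

*Proof.* Replace $t\in[u,u+h]$ by $\max(t,u')\in[u',u'+h]$. This does not increase $\ell_+$, and it increases $\ell_-$ by at most $\beta(u')-\beta(u)$. This proves the upper bound.

For the lower bound, replace $t\in[u',u'+h]$ by $\min(t,u+h)\in[u,u+h]$. This does not increase $\ell_-$, and it increases $\ell_+$ by at most $\alpha(u)-\alpha(u')$. $\square$

Now take any $f\in\mathrm{Lip}_1$ and let $u_z=\min_if(x_{z,i})$. By (1), $f$ maps cell $z$ into $[u_z,u_z+h]$. For an atom $x$ of type $(a,b)$ in cell $z$, define its *slack*
$$s_x=a\ell_+(f(x))+b\ell_-(f(x))-\Phi_{(a,b)}(u_z)\ge0.$$
Put
$$S_z=\sum_{x\text{ in cell }z}s_x,\qquad G_z=F(u_z)-F^*\ge0,\qquad H_z=S_z+G_z,\qquad H=\sum_zH_z.$$
For an edge $e=(z,z')$, put $\omega_e=|U(u_{z'})-U(u_z)|$.

**Lemma 4 (Every shift has a cost).** *For every $f\in\mathrm{Lip}_1$,*
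$$M\sum_e\omega_e\le\frac{6d}{\kappa^2}H\qquad\text{and}\qquad H\le2\big(\mathcal L(f)-\mathcal L^*\big).$$

*Proof.* Take adjacent cells $z,z'$, named so that $u:=u_z\le u':=u_{z'}$. By (A) and averaging, there is an index $i$ such that $x^-=x_{z,i}$ is a negative single, $x^+=x_{z',i}$ is a positive single, and
$$s_{x^-}+s_{x^+}\le\frac{S_z+S_{z'}}{\kappa M}.\tag{5}$$

Let $t=\min(f(x^-),u')\in[u,u']$. We have $f(x^+)\le f(x^-)+h$ by (1), and also $f(x^+)\le u'+h$. Hence $f(x^+)\le t+h$, while $f(x^-)\ge t$. Monotonicity gives
$$\beta(t)-\beta(u)\le s_{x^-},\qquad\alpha(t)-\alpha(u')\le s_{x^+}.\tag{6}$$

Compare $F(t)$ with $F(u)$. Keep the term of type $(1,0)$, and apply Lemma 3 to the other types. By (3) and (6),
$$-G_z\le F(t)-F(u)\le-\kappa M\big(\alpha(u)-\alpha(t)\big)+2Ms_{x^-}.$$
Likewise, keeping the term of type $(0,1)$,
$$-G_{z'}\le F(t)-F(u')\le-\kappa M\big(\beta(u')-\beta(t)\big)+2Ms_{x^+}.$$

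These two inequalities and (6) bound the four terms of
$$U(u')-U(u)=[\alpha(u)-\alpha(t)]+[\alpha(t)-\alpha(u')]+[\beta(t)-\beta(u)]+[\beta(u')-\beta(t)].$$
Using (5), we get
$$U(u')-U(u)\le\frac{G_z+G_{z'}}{\kappa M}+\Big(1+\frac2\kappa\Big)(s_{x^-}+s_{x^+})\le\frac3{\kappa^2M}(H_z+H_{z'}).$$
Each cell has at most $2d$ neighbors, so summing over the edges proves the first claim.

For the second claim, the definitions give
$$\mathcal L(f)-|Z|F^*=H+\sum_\sigma\sum_z\big(N_z(\sigma)-\bar N(\sigma)\big)\Phi_\sigma(u_z).$$
By (B), Lemma 3 and the first claim, the double sum has absolute value at most
$$\sum_e\sum_\sigma|\sigma||J_\sigma(e)|\,\omega_e\le\gamma M\sum_e\omega_e\le\frac H2.$$
Hence $\mathcal L(f)-|Z|F^*\ge H/2$, and (4) concludes the proof. $\square$

### A.3 Proof of Proposition 1

Assume that the loss is informative, so that $\Gamma=\mathcal L(0)-\mathcal L^*>0$. The last inequality of A.2 holds for every $f$, so equality holds in (4).

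Suppose that $x$ is a positive single of cell $z$ with $f(x)\le0$, and that $x'$ is a negative single of cell $z'$ with $f(x')\ge0$. The cells need not be adjacent. By monotonicity,
$$\ell_+(0)\le\alpha(u_z)+s_x,\qquad\ell_-(0)\le\beta(u_{z'})+s_{x'}\le\beta(u_z)+|U(u_z)-U(u_{z'})|+s_{x'}.$$
We also have $\Phi_{(a,b)}\ge a\alpha+b\beta$ and $\mathcal L(0)/|Z|=\sum_{a,b}\bar N(a,b)\big(a\ell_+(0)+b\ell_-(0)\big)$. With (3), these give
$$\frac\Gamma{|Z|}\le G_z+2M\big(s_x+s_{x'}+|U(u_z)-U(u_{z'})|\big).\tag{7}$$

**Claims 2 and 3.** For an exact minimizer, Lemma 4 gives $H=0$ and $\omega_e=0$ for all $e$. Since $Z$ is connected, $U(u_z)$ is constant. The right side of (7) would vanish, so no such pair $x,x'$ exists. This is claim 2. If $\ell_-$ is strictly increasing, so is $U$. Then $u_z$ is constant, which is claim 3.

**Claim 1.** Partition $Z$ into $|Z|/T$ *rods*, each made of $T$ consecutive cells in the first coordinate direction. Call a rod *corrected* if it contains both:

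- a cell $z$ in which at least $\kappa M/2$ positive singles have $f\le0$;
- a cell $z'$ in which at least $\kappa M/2$ negative singles have $f\ge0$.

In a corrected rod, we can choose $x,x'$ in (7) with $s_x\le2S_z/(\kappa M)$ and $s_{x'}\le2S_{z'}/(\kappa M)$. Thus
$$\frac\Gamma{|Z|}\le\frac8\kappa\sum_{z\in\text{rod}}H_z+2M\sum_{e\subset\text{rod}}\omega_e.$$
Let $f$ be a $(\theta/T)$-minimizer with $k$ corrected rods. Summing over these rods and using Lemma 4,
$$\frac{k\Gamma}{|Z|}\le\Big(\frac8\kappa+\frac{12d}{\kappa^2}\Big)H\le\frac{26d}{\kappa^2}\cdot\frac{\theta\,\Gamma}T\le\frac\Gamma{2T}.$$
So at least $|Z|/(2T)$ rods are not corrected.

Every cell has at least $\kappa M$ singles of each sign. In a rod that is not corrected, therefore, either every cell has at least $\kappa M/2$ atoms with $f>0$, or every cell has at least $\kappa M/2$ atoms with $f<0$. The positive and negative parts of $\rho$ each sum to $\frac T2\mathbb E|r(X)|$ over a period. In both cases, the rod contributes at least
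$$\frac{\kappa M}2\cdot\frac1{M|Z|}\cdot\frac T2\,\mathbb E|r(X)|$$
to the excess error. Multiplying by $|Z|/(2T)$ gives $\frac\kappa8\mathbb E|r(X)|$. $\square$

## B Proofs of Section 4

We first check that a grid of simplices satisfies the packing condition of Definition 1 whenever
$$M|Z|\le h^{-d}\qquad\text{and}\qquad2\sqrt d\,Lh\le1.\tag{8}$$
For $m\le h$, the total number of atoms is at most $m^{-d}$. For $h<m\le1$, (1) shows that atoms at distance at least $2m$ have positions $hz$ more than $m$ apart. These positions lie in a cube of side $Lh$. That cube is covered by $\lceil1/(2m)\rceil^d\le m^{-d}$ cubes of diameter at most $m$, which proves the condition.

In both constructions below, $M=\lceil C_0\log p\rceil$ and $T=\lfloor\sqrt{\theta/h}\rfloor$. We take $\delta=Th$, so that $T\delta\le\theta$. Adding zero coordinates gives any ambient dimension $n\ge d+M$.

**Proof of Theorem 1.** Take $h=p^{-1/d}$. Let $L_1=L$ be the largest multiple of $T$ with $ML^d\le p$. Since $(p/M)^{1/d}/T\to\infty$, condition (2) holds for large $p$. Since $Lh\le M^{-1/d}\to0$, so does (8). Put
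$$\rho(j)=\frac{Th}{2\pi}\sin\frac{2\pi j}T.$$
Then $r(x)=\frac{Th}{2\pi}\sin\frac{2\pi x_1}{Th}$ is 1-Lipschitz, and the law belongs to $\mathcal P_d$. For $T\ge3$, the inequality $|\sin|\ge\sin^2$ gives $\mathbb E|r(X)|\ge Th/(4\pi)$. Both $Th$ and $\theta/T$ have order $p^{-1/(2d)}$, so claim 1 of Proposition 1 proves the theorem. $\square$

**Proof of Corollary 1.** Take $h=p^{-2/(2d-1)}$ and $L_1=T$. Let $L$ be the largest integer with $MTL^{d-1}\le p$. Then $T$ has order $h^{-1/2}$, and $L$ has order $h^{-1}M^{-1/(d-1)}$. For large $p$ we therefore have $\log L\le T\le L$, as well as (2) and (8).

Put $\rho(j)=h(j-\frac{T+1}2)$ for $1\le j\le T$. Then $r(x)=x_1-h(T+1)/2$, and $\mathbb E|r(X)|\ge Th/5$ for large $T$. Both $Th$ and $\theta/T$ have order $p^{-1/(2d-1)}$, and Proposition 1 applies. $\square$

For the last two corollaries, note that on the event of Lemma 2 a loss with finite $\mathcal L^*$ is informative as soon as $\ell_+(h)<\ell_+(0)$. Indeed, the function equal to $h$ at one positive single and to $0$ at all other atoms is 1-Lipschitz, and it improves on the zero function.

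**Proof of Corollary 2.** These losses are strictly monotone and $f$ attains $\mathcal L^*$, so they are informative. Theorem 1 gives the bound on the error. By claim 3 of Proposition 1, $|f-t_0|\le h/2$ on $\mathcal X$ for some $t_0$. Since $\mathbb E\,r(X)=0$,
$$\mathrm{MCR}(f)=2\,\mathbb E[r(X)(f(X)-t_0)]\le h\,\mathbb E|r(X)|.$$
On the other hand, $\mathrm{MCR}(r)=2\,\mathbb E\,r(X)^2\ge2(\mathbb E|r(X)|)^2$. The ratio is at most $2\pi/T$. $\square$

**Proof of Corollary 3.** Let $g$ be $K$-Lipschitz, and let $\tilde g$ be $g$ clipped to $[-1,1]$. Then
$$\sum_j(1-y_jf(x_j))_+^2\le\sum_j(y_j-f(x_j))^2\le\sum_j(y_j-\tilde g(x_j))^2\le\sum_j(1-y_jg(x_j))_+^2.$$
So $f/K$ minimizes the informative monotone loss $(1-Kyt)_+^2$ over $\mathrm{Lip}_1$. Theorem 1 and the inequality $\mathbb E(f(X)-r(X))^2\ge\mathrm{Exc}(f)^2$ give the result. $\square$

## C Proofs of Section 5

**Proof of Proposition 2.** Define
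$$W=\sup_{g\in\mathrm{Lip}_1,\ |g|\le1}\Big|\frac1p\sum_jy_jg(x_j)-\mathbb E[Yg(X)]\Big|.$$
We bound $\mathbb EW$ by Dudley's argument [8]. For $k\ge0$, let $\mathcal N_k$ be a maximal subset of $\mathcal X$ with pairwise distances at least $2^{1-k}$. It has at most $2^{kd}$ points.

Fix $k_0$, and let $q_{k_0}(x)$ be a nearest point to $x$ in $\mathcal N_{k_0}$. Recursively, let $q_{k-1}(x)$ be a nearest point to $q_k(x)$ in $\mathcal N_{k-1}$, with ties broken in a fixed order. Then $y\,(g(q_k(x))-g(q_{k-1}(x)))$ is bounded by $2^{2-k}$ and depends only on $(q_k(x),y)$.

For a partition into $N$ sets, the expected $\ell^1$ distance between the empirical and true masses is at most $\sqrt{N/p}$. Telescoping gives
$$\mathbb EW\le\sqrt{\frac2p}+\sum_{k=1}^{k_0}2^{2-k}\sqrt{\frac{2\cdot2^{kd}}p}+2^{2-k_0}.$$
Take $2^{k_0}$ of order $p^{1/d}$. Since $d\ge3$, we obtain $\mathbb EW\le Cp^{-1/d}$.

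Let $f$ be an $\eta$-minimizer. Let $g$ and $g^*$ be $f$ and $r$ clipped to $[-m,m]$. Clipping preserves the sign and does not increase the hinge loss, which equals $m-yt$ on $[-m,m]$. Since $\mathcal L(0)-\mathcal L^*\le pm$,
$$\mathbb E[r(X)g(X)]\ge\mathbb E[r(X)g^*(X)]-\eta m-2W.$$
Pointwise, we have
$$m|r|-rg\ge m|r|\,\mathbf 1\{\operatorname{sign}f\ne\operatorname{sign}r\},\qquad m|r|-rg^*=|r|(m-|r|)_+\le\frac{m^2}4.$$
Hence $\mathrm{Exc}(f)\le m/4+\eta+2W/m$. Taking expectations with $m=p^{-1/(2d)}$ concludes the proof. $\square$

**Proof of Proposition 3.** The function $\hat f$ is an average of 1-Lipschitz functions. For $x\in\mathcal X$, put
$$\nu(x)=\mathbb P(\|X-x\|\le w/2),\qquad q(x)=\mathbb E(w-\|X-x\|)_+\ge\frac w2\,\nu(x)>0.$$
The ratio $\hat f(x)/q(x)$ has the same sign as $\hat f(x)$. Since $r$ is 1-Lipschitz, the mean of this ratio is within $w$ of $r(x)$. Its variance is at most $w/(p\,q(x))\le2/(p\,\nu(x))$.

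A maximal $(w/4)$-separated subset yields a partition of $\mathcal X$ into at most $(8/w)^d$ sets of diameter at most $w/2$. Each set contributes at most $1$ to $\mathbb E[1/\nu(X)]$. Therefore
$$\mathbb E\,\mathrm{Exc}(\hat f)\le\mathbb E\Big|\frac{\hat f(X)}{q(X)}-r(X)\Big|\le w+\sqrt{\frac{2\cdot8^d}{p\,w^d}}\le Cp^{-1/(d+2)}.\qquad\square$$
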